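# Ergodicity of CD Algorithm in Non-lattice Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the long-run behavior of contrastive divergence (CD) with a fixed learning rate when the sample space $\mathcal X$ is finite and the sufficient statistic $\phi:\mathcal X\to\mathbb R^d$ is not lattice-valued. Given the data, the iterates $\theta_t$ then form a Markov chain that is not irreducible with respect to any measure. We prove that, for $|\mathcal X|\ge d+2$, almost every $\phi$, and a typical sample of large size $n$, the chain nevertheless has a unique invariant distribution $\pi_n$. This distribution has a smooth density, and the time average converges to its mean from every starting point. The law of $\theta_t$ does not converge in total variation, but in Wasserstein distance

$$\mathcal W_1\big(\mathrm{law}(\theta_t),\pi_n\big)=t^{-\frac{|\mathcal X|-1-d}{2d}+o(1)}.$$

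The proof rests on a Diophantine property of $\phi$. Without it, all invariant distributions can be carried by sets of Hausdorff dimension zero, even with an exact sampler.

**MSC 2020 subject classifications:** Primary 60J05, 62L20; secondary 60K37, 11K60.

**Keywords and phrases:** CD Algorithm, Exponential Family, Invariant Distribution, Small Divisors, Convergence Rate.

## 1. Introduction

Contrastive divergence [1] fits an unnormalized model by comparing the data with the output of short MCMC runs started at the data. Wu, Jiang, Jin and Wong [2] observed that, for a fixed sample and learning rate, its iterates form a Markov chain. For continuous exponential families they established positive Harris recurrence, so that the CD estimate is the mean of a unique invariant distribution. For discrete families they assumed that the values of each sufficient statistic have rational ratios, and treated other statistics by rounding the iterates to a grid. The published version [3], and the sharper bounds of Glaser, Huang and Gretton [4], control the distance from projected iterates to the true parameter. Those results do not describe the invariant distributions.

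Irrational ratios arise as soon as a discrete model has real covariates or couplings, and we ask what the exact chain does in that case. Does it forget its starting point, how fast, and what is its invariant distribution? Harris theory does not apply, because each starting point confines the chain to its own countable set. Nor does the Wasserstein contraction known for constant-step stochastic gradient descent [5]: we show that the rate is not geometric. The answers turn out to depend on the arithmetic of $\phi$.

The closest earlier work concerns random walks by translations of a torus. For i.i.d. steps, polynomial rates of the above form are due to Prescott and Su [6] and Borda [7]. Place-dependent probabilities were studied by Sinai [8] and by Conze and Guivarc'h [9]. Czudek and Dolgopyat [10] prove superpolynomial mixing of smooth observables in the Diophantine case. Absolute continuity can fail for Liouville translations [11], and uniqueness can fail on higher dimensional tori [12]. The walks in [8–12] use a single translation and its inverse. The CD chain has place-dependent probabilities, arbitrarily many independent translations and a noncompact state space, and in general it is not reversible.

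Sections 2 and 3 give the setting and the results. Sections 4 and 5 establish smoothness and drift estimates. Section 6 shows that the chain regenerates up to a phase on a torus, and that the phase moves almost like a walk with i.i.d. steps. Section 7 solves the resulting small divisor problem, and Section 8 completes the proof of the main theorem. Section 9 constructs singular invariant distributions, and Section 10 gives examples.

## 2. CD in Finite Exponential Family

Let $\mathcal X$ be finite and

$$p_\theta(x)=c(x)e^{\theta\cdot\phi(x)-\Lambda(\theta)},\qquad \theta\in\mathbb R^d,\quad c(x)>0.$$

We assume that the differences $\phi(x)-\phi(x')$ span $\mathbb R^d$, and write $D$ for their largest Euclidean norm. Let $K_\theta$ be the transition matrix of the whole $m$-step MCMC run, so that $p_\theta K_\theta=p_\theta$. Given a sample $\mathbf x=(x_1,\dots,x_n)$, the CD update is

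$$\theta_{t+1}=\theta_t+\frac\eta n\sum_{i=1}^n\big[\phi(x_i)-\phi(Y_i)\big],\qquad Y_i\sim K_{\theta_t}(x_i,\cdot)\ \text{independently}.\tag{2.1}$$

There is no projection or rounding.

Let $\Gamma$ be the additive group generated by the differences $\phi(x)-\phi(x')$, and write its rank as $d+k$. Its closure $\bar\Gamma$ is the direct sum of a subspace $E$, of dimension $d_0$, and a lattice of rank $d-d_0$. The chain stays in a coset of $(\eta/n)\bar\Gamma$. The rationality assumption of [2] implies $k=d_0=0$. If $\Gamma$ is dense, then $d_0=d$ and the only coset is $\mathbb R^d$.

Since $E$ is open in $\bar\Gamma$, the group $\Gamma\cap E$ is dense in $E$ and $\Gamma/(\Gamma\cap E)\cong\mathbb Z^{d-d_0}$. Hence $\Gamma$ has a $\mathbb Z$-basis with $d_0+k$ members in $E$. Selecting $d$ linearly independent members gives an invertible matrix $G$, and a matrix $\omega$ with columns $\omega_1,\dots,\omega_k\in\mathbb R^{d_0}\times\{0\}$, such that

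$$(w,z)\mapsto G(w+\omega z)\ \text{ is a bijection from }\mathbb Z^d\times\mathbb Z^k\text{ onto }\Gamma.\tag{2.2}$$

For $\ell\in\mathbb Z^{d_0}$ put

$$e_\ell(u)=e^{2\pi i\ell\cdot u},\qquad \delta_\ell=\sum_{j=1}^k|1-e_\ell(\omega_j)|.$$

Density of $\Gamma\cap E$ in $E$ gives $\delta_\ell>0$ for $\ell\neq0$.

**Definition 2.1.** *(Diophantine statistic) The statistic $\phi$ is Diophantine if $k\ge1$ and, for some fixed choice of $G$ and $\omega$, there are $\gamma,\tau>0$ with*

$$\delta_\ell\ge\gamma\|\ell\|^{-\tau}\quad\text{for all }\ell\ne0.\tag{2.3}$$

*The infimum of such $\tau$ is denoted by $\tau^*$.*

Dirichlet's theorem gives $\tau^*\ge d_0/k$. Every non-lattice statistic with algebraic entries is Diophantine, and so is almost every statistic when $|\mathcal X|\ge d+2$ (Section 10).

## 3. Main Result

Let $\theta^*$ be the true parameter. We use four assumptions.

(B1) $K_{\theta^*}$ is irreducible and has positive diagonal.

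(B2) For some $L>0$, the entries of $K_\theta$ extend holomorphically to the points $\theta+v$ with $\theta\in\mathbb R^d$, $v\in\mathbb C^d$, $\|v\|<1/L$, and

$$|K_{\theta+v}(x,x')-K_\theta(x,x')|\le L\|v\|K_\theta(x,x').$$

(B3) $\displaystyle\liminf_{\|\theta\|\to\infty}\ \|\theta\|^{-1}\max_{x,x'}K_\theta(x,x')\,|\theta\cdot(\phi(x')-\phi(x))|>0.$

(B4) $0<\eta<4/D^2$.

Exact sampling, and Gibbs sampling with random or systematic scan and any $m\ge1$, satisfy (B1)–(B3); see Section 10. By (B2), the support of $K_\theta$ does not depend on $\theta$.

We constrain the empirical distribution $\hat p$ of the sample by

$$\|\hat p-p_{\theta^*}\|\le M/\sqrt n.\tag{3.1}$$

An i.i.d. sample from $p_{\theta^*}$ satisfies (3.1) with probability at least $1-M^{-2}$.

**Theorem 3.1.** *Assume (B1)–(B4), and let $\phi$ be Diophantine. For each $M$ there is $n_0$ such that the following hold for all $n\ge n_0$, all samples satisfying (3.1), and all cosets $\mathcal C$ of $(\eta/n)\bar\Gamma$.*

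*(a) The chain has exactly one invariant distribution $\pi_n$ on $\mathcal C$. It has a bounded $C^\infty$ density with respect to $d_0$-dimensional Lebesgue measure.*

*(b) From every $\theta_0\in\mathcal C$, the average $\frac1t\sum_{s=1}^t\theta_s$ converges almost surely to the mean of $\pi_n$, with mean squared error $O(1/t)$.*

*(c) From every $\theta_0\in\mathcal C$, the law of $\theta_t$ is singular with respect to $\pi_n$ for all $t$. For each $\varepsilon>0$ there are $c',C'>0$, independent of $t\geq1$, such that*

$$c'\,t^{-k/(2d_0)}\le\mathcal W_1\big(\mathrm{law}(\theta_t),\pi_n\big)\le C'\,t^{-1/(2\tau^*)+\varepsilon}.$$

Since $M$ is arbitrary, these conclusions hold with probability tending to 1 over the sample. For almost every statistic the two exponents match.

**Corollary 3.1.** *Let $|\mathcal X|\ge d+2$. For Lebesgue almost every $\phi$, under (B1)–(B4), Theorem 3.1 applies with $\mathcal C=\mathbb R^d$, and*

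$$\lim_{t\to\infty}\frac{\log\mathcal W_1(\mathrm{law}(\theta_t),\pi_n)}{\log t}=-\frac{|\mathcal X|-1-d}{2d}.$$

The numerator is the number of residual degrees of freedom of the model. The exponent does not depend on the sampler, the learning rate or the data.

The next two theorems show what survives, and what fails, without an arithmetic hypothesis.

**Theorem 3.2.** *Assume (B1)–(B4), with $\phi$ arbitrary. For each $M$ there are $n_0,c,C>0$ with the following property. For $n\ge n_0$ and each sample satisfying (3.1), there is a point $\theta^\circ$ with $\|\theta^\circ-\theta^*\|\le C/\sqrt n$ such that, from every $\theta_0\in\mathbb R^d$,*

$$\limsup_{t\to\infty}\Big\|\frac1t\sum_{s=1}^t\theta_s-\theta^\circ\Big\|\le Ce^{-cn^{1/4}}\quad\text{a.s.}$$

**Theorem 3.3.** *Let $d=1$, $|\mathcal X|\ge4$, $\eta>0$ and $K_\theta(x,\cdot)=p_\theta$. There is a dense $G_\delta$ set of $\phi\in\mathbb R^{\mathcal X}$, all with $\bar\Gamma=\mathbb R$, having the following property. For every prime $n$ and every sample in which each state occurs, invariant distributions exist, and each is carried by a set of Hausdorff dimension zero.*

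We do not decide whether uniqueness can fail for non-Diophantine $\phi$ with dense $\Gamma$. The constants in Theorem 3.1(b)(c) may depend on $n$.

## 4. Conditioning on Data Sample

In Sections 4–8 we assume (B1)–(B4), fix a sample satisfying (3.1), and take $n$ sufficiently large. Until Section 8, constants $c,C>0$ do not depend on $n$, the sample or the coset. Put $N=\lfloor\sqrt n\rfloor$ and use the coordinates

$$y=\frac n\eta G^{-1}(\theta-\theta^*).$$

By (2.2), each step adds $[g]\triangleq w+\omega z$ to $y$ for a unique $g=(w,z)\in\mathbb Z^{d+k}$, and $\|g\|\le Cn$. Let $P(y;g)$ be its probability. We write $Pf(y)=\sum_gP(y;g)f(y+[g])$, and similarly for other kernels. The symbol $\partial^j$ denotes $j$ derivatives in any one coordinate.

The two lemmas of this section say that $P$ is smooth and spread out at scale $N$.

**Lemma 4.1.** *For all $y$ and $j\ge0$,*

$$\Big(\sum_{g:\,P(y;g)>0}\frac{|\partial^jP(y;g)|^2}{P(y;g)}\Big)^{1/2}\le(C/N)^j\,j!.$$

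*Proof.* Let $\mathcal K_\theta=\bigotimes_iK_\theta(x_i,\cdot)$. A complex displacement of one coordinate of $y$ by at most $cN$ moves $\theta$ by some $v$ with $L\|v\|\le n^{-1/2}$. The rows of $K_{\theta+v}$ sum to 1 by analytic continuation, so

$$\sum\frac{|\mathcal K_{\theta+v}|^2}{\mathcal K_\theta}=\prod_{i=1}^n\Big(1+\sum_{x'}\frac{|K_{\theta+v}(x_i,x')-K_\theta(x_i,x')|^2}{K_\theta(x_i,x')}\Big)\le(1+1/n)^n\le e.$$

Apply Cauchy's estimate in the Hilbert space $\ell^2(1/\mathcal K_\theta)$. By Cauchy–Schwarz, grouping outcomes according to $g$ does not increase the norm. □

**Lemma 4.2.** *For each $A>0$ there is $c>0$ such that, for large $n$, $P(y;g)\ge cN^{-d-k}$ whenever $\|y\|,\|g\|\le AN$.*

This is a local limit estimate, proved in the Appendix.

## 5. Drift Towards the True Parameter

Since the iterates are not projected, we need a drift condition on all of $\mathbb R^d$. It follows from the entropy decrease behind Hinton's objective [1] and an identity of Jarzynski type [13]. Let

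$$V(y)=\exp\big(\sqrt n\,\|\theta-\theta^*\|\big),$$

so that $\log V(y)\asymp\|y\|/N$.

**Lemma 5.1.** *There are constants $A_0,b_0$ such that*

$$(PV^2)^{1/2}(y)\le\tfrac12V(y)+b_0\,\mathbb I(\|y\|\le A_0N).\tag{5.1}$$

*Proof.* Let $\Delta=\theta-\theta^*$, $X\sim p_{\theta^*}$ and $Y\sim K_\theta(X,\cdot)$. Put

$$h=\mathbb E[\phi(X)-\phi(Y)],\qquad U=\Delta\cdot(\phi(Y)-\phi(X)).$$

Invariance of $p_\theta$ gives

$$\mathbb Ee^{-U}=\sum_{x,x'}p_\theta(x)K_\theta(x,x')\frac{p_{\theta^*}(x')}{p_\theta(x')}=1.$$

Also $|U|\ge c\|\Delta\|$ with probability at least $c$. For large $\theta$ this follows from (B3). For bounded $\theta$ it holds because the positive entries of $K_\theta$ are bounded below and, by (B1), the corresponding differences of $\phi$ span $\mathbb R^d$. Therefore

$$\mathbb EU=\mathbb E[U+e^{-U}-1]\ge c\min(\|\Delta\|^2,\|\Delta\|).$$

If $q$ is the law of $Y$, the data processing and Pinsker inequalities give

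$$\mathbb EU=\mathrm{KL}(p_{\theta^*}\|p_\theta)-\mathrm{KL}(q\|p_\theta)+\mathrm{KL}(q\|p_{\theta^*})\ge2\|h\|^2/D^2.$$

As $\Delta\cdot h=-\mathbb EU$, we obtain $\|\Delta+\eta h\|^2\le\|\Delta\|^2-\eta(2-\eta D^2/2)\mathbb EU$. By (B4),

$$\|\Delta+\eta h\|\le\|\Delta\|-c\min(\|\Delta\|,1).$$

Write the update as $\theta_1-\theta^*=\Delta+\eta h+\Xi/\sqrt n$. The mean of $\Xi$ is bounded by (3.1), and Hoeffding's lemma gives $\mathbb Ee^{2\|\Xi\|}\le C$. Hence

$$(PV^2)^{1/2}\le CV\exp\big(-c\sqrt n\min(\|\Delta\|,1)\big),$$

which implies (5.1) for large $A_0$ and $n$. □

## 6. Regeneration up to a Phase

When $k\geq1$ the chain cannot regenerate completely. We adapt Nummelin's splitting [14] so that it retains only its *phase* $u=y\bmod\mathbb Z^d$. The splitting is chosen to be smooth at scale $N$. Functions of the phase have period 1, so this will force them to be almost constant.

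Fix nonnegative compactly supported functions $\psi,\chi$ on $\mathbb R^d$ with $|\partial^j\psi|,|\partial^j\chi|\le C^{j+1}j!^2$. We require $\sum_{w\in\mathbb Z^d}\psi(y+w)=1$, and $\chi=1$ on the support of $\psi$ and on the ball of radius $A_0$. Both are obtained by convolving indicators of cubes with a normalized product of the bumps $e^{-1/(1-s^2)}\mathbb I(|s|<1)$.

Put $\psi_N(y)=N^{-d}\psi(y/N)$. Splitting $\mathbb Z^d$ into residues modulo $N$ gives $\sum_w\psi_N(y+w)=1$. Let $\nu_u$ be the probability measure with mass $\psi_N(y)$ at each $y\in u+\mathbb Z^d$. Define

$$S(y;g)=s_0\,\chi(y/N)\,\frac{\mathbb I(z\in\{0,\dots,N\}^k)}{(N+1)^k}\,\psi_N(y+[g]),\qquad R=P-S.$$

By Lemma 4.2, $R\ge0$ for a sufficiently small constant $s_0>0$. With $W=V+b_0/s_0$, Lemma 5.1 gives

$$RW\le\tfrac12V+b_0/s_0\le\lambda W\tag{6.1}$$

for a constant $\lambda<1$.

Mark a step $g$ from $y$ with probability $S(y;g)/P(y;g)$. Condition on the past, on the mark, and on the component $z$. The new position then has law $\nu_{u'}$, where $u'=y+\omega z\bmod\mathbb Z^d$. Thus marked steps cut the path into cycles, and the law of a cycle given the earlier ones depends only on its initial phase. By (6.1), cycle lengths have exponential tails.

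For $\mathbf g=(w_0,g_1,\dots,g_t)$ and $u\in\mathbb R^d$, set $y_0=u+w_0$, $y_i=y_{i-1}+[g_i]$, and

$$\Omega_{\mathbf g}(u)=\psi_N(y_0)\prod_{i=1}^tR(y_{i-1};g_i).$$

**Lemma 6.1.** *For all $u$ and $t,j\ge0$,*

$$\sum_{\mathbf g}|\partial^j\Omega_{\mathbf g}(u)|\,W(y_t)\le Ce^{-ct}(C/N)^jj!^2.$$

*The same holds when the last factor $R$ is replaced by $S$.*

*Proof.* For $j\ge1$ and $H\in\{R,S\}$,

$$\sum_g|\partial^jH(y;g)|\,W(y+[g])\le\lambda(C/N)^jj!^2\,W(y).$$

For $S$ this follows from its definition, since $W$ is bounded on the support of $\psi_N$. For $P$, and hence for $R$, it follows from Cauchy–Schwarz and Lemmas 4.1 and 5.1. When $j=0$ it holds for $R$ by (6.1), and for $S$ with an extra factor $C$. Also

$$\sum_{w_0}|\partial^j\psi_N(u+w_0)|\,W(u+w_0)\le C(C/N)^jj!^2.$$

Apply Leibniz's rule, and sum over $g_t,\dots,g_1,w_0$ in that order. There are $\binom{t+j}j$ allocations $j_0+\dots+j_t=j$, and $j!\prod_i j_i!\le j!^2$ for each. The total is at most

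$$C\lambda^t\binom{t+j}j(C/N)^jj!^2.$$

Finally $\lambda^{t/2}\binom{t+j}j\le(1-\sqrt\lambda)^{-j-1}$. □

Let $q_{z,t}(u)$ be the probability that a cycle started from $\nu_u$ lasts $t$ steps, with $z$-components adding up to $z$. Then

$$\sum_{z,t}q_{z,t}=1,\qquad q_{z,t}=0\ \text{ if }\|z\|_1>Cnt,\qquad q_{z,1}=\frac{s_0}{(N+1)^k}\ \text{ for }z\in\{0,1\}^k.\tag{6.2}$$

**Corollary 6.1.** *The Fourier coefficients of $q_{z,t}$ satisfy*

$$\sum_z|\hat q_{z,t}(\ell)|\le C\exp\big(-ct-c\sqrt{N\|\ell\|}\big).\tag{6.3}$$

*This remains true if some coordinates of $u$ are frozen and coefficients are taken in the others.*

*Proof.* For $\ell=0$ use Lemma 6.1 with $j=0$. Otherwise integrate by parts $j$ times along the largest coordinate of $\ell$. This gives the bound $Ce^{-ct}\big(Cj^2/(N\|\ell\|)\big)^j$. Take $j=\lfloor c\sqrt{N\|\ell\|}\rfloor$ with $c$ small. □

*Proof of Theorem 3.2.* Let $f(y)=\sqrt n(\theta-\theta^*)$. The expected length of a cycle, and the expected sum of $f$ over it, are

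$$T(u)=\sum_{t\ge0}\nu_uR^t1,\qquad F(u)=\sum_{t\ge0}\nu_uR^tf.$$

The function $f$ is linear, with $\|f\|\le W$ and $\|\partial f\|\le C/N$. Lemma 6.1 therefore bounds the $j$-th derivatives of $T$ and $F$ by $C(C/N)^jj!^2$. As in Corollary 6.1, their nonconstant Fourier coefficients have total size at most $Ce^{-c\sqrt N}$. So $T$ and $F$ are uniformly that close to their means $\bar T\ge1$ and $\bar F=O(1)$.

For fixed $n$ the steps are bounded. Hence the length of a cycle and the sum of $\|f\|$ over it have second moments bounded uniformly in $u$. Let $u_1,u_2,\dots$ be the initial phases of the cycles. By the martingale strong law, the first $i$ cycles have total length $\sum_{j\le i}T(u_j)+o(i)$ and total $f$-sum $\sum_{j\le i}F(u_j)+o(i)$.

The segment before the first mark is finite by (6.1), and an incomplete last cycle contributes $o(i)$ by Borel–Cantelli. The time average of $f$ is thus eventually within $Ce^{-c\sqrt N}$ of $\bar F/\bar T$. Take $\theta^\circ=\theta^*+\bar F/(\bar T\sqrt n)$. □

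## 7. Invariant Density of the Phase

In this section and the next, (2.3) holds and a coset $\mathcal C$ is fixed. In the coordinates $y$ it is a union of parallel copies of $\mathbb R^{d_0}$, which we call leaves. The last $d-d_0$ coordinates of the phase are constant, so we regard the phase as a point of $\mathbb T^{d_0}$ and differentiate only along leaves. For $|\zeta|\le1$ define

$$Q_\zeta v(u)=\sum_{z,t}q_{z,t}(u)\,\zeta^t\,v(u+\omega z).$$

The initial phases of the cycles form a Markov chain with transition operator $Q_1$. We seek a positive function $\rho$ whose *defect*

$$r(u)=\rho(u)-\sum_{z,t}(\rho q_{z,t})(u-\omega z)$$

vanishes.

By (6.3), $Q_1$ is nearly diagonal in the Fourier basis. However, the diagonal of $I-Q_1$ accumulates at zero, so a direct perturbation argument fails. The remedy is that multiplication by a nearly invariant $\rho$ makes each off-diagonal entry small when *either* of its indices has small $\delta_\ell$. This is a Fourier counterpart of the stream tensor argument for divergence-free environments [15].

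For functions, and likewise for sequences indexed by $\mathbb Z^{d_0}$, put

$$\|f\|_{\sigma,s}=\sum_\ell|\hat f(\ell)|\,(1+\|\ell\|)^se^{\sigma\sqrt{\|\ell\|}}.$$

These norms are submultiplicative for $\sigma,s\ge0$, and

$$\|f\|_{\sigma',s}\le C_s(\sigma-\sigma')^{-2s}\|f\|_{\sigma,0},\qquad0\le\sigma'<\sigma\le2.\tag{7.1}$$

Let $\epsilon_n=\exp(-n^{1/5})$. For $1\le\sigma\le2$, call a real function $\rho$ *$\sigma$-admissible* if $\|\rho-1\|_{\sigma,\tau}\le\epsilon_n$. The operator $A_\zeta=\rho(I-Q_\zeta)$ has matrix

$$A_\zeta(\ell',\ell)=\sum_{z,t}\widehat{\rho q_{z,t}}(\ell'-\ell)\,\big(1-\zeta^te_\ell(\omega z)\big).$$

Write $\delta_\ell(\zeta)=|1-\zeta|+\delta_\ell$ and $\xi=\ell'-\ell$.

**Lemma 7.1.** *Let $\rho$ be $\sigma$-admissible. There are $\kappa=cN^{-k}$ and an even sequence $\mu\ge0$ with $\|\mu\|_{\sigma,\tau}\le Cn\epsilon_n$ such that, for $|\zeta|\le1$ and $\xi\ne0$,*

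$$|A_\zeta(\ell',\ell)|\le\mu_\xi\,\delta_\ell(\zeta),\qquad|A_\zeta(\ell',\ell)-\hat r(\xi)|\le\mu_\xi\,\delta_{\ell'}(\zeta),\tag{7.2}$$

$$|A_\zeta(\ell,\ell)|\ge\kappa\,\delta_\ell(\zeta)^2,\qquad|A_\zeta(0,0)|\ge\kappa\,|1-\zeta|.\tag{7.3}$$

*Proof.* Set $\mu_0=0$ and $\mu_\xi=\sum_{z,t}(t+\|z\|_1)|\widehat{\rho q_{z,t}}(\xi)|$ otherwise. The norm bound follows from (6.2), (6.3) and $\rho q=q+(\rho-1)q$. We have

$$|1-\zeta^te_\ell(\omega z)|\le(t+\|z\|_1)\,\delta_\ell(\zeta),$$

$$A_\zeta(\ell',\ell)-\hat r(\xi)=\sum_{z,t}\widehat{\rho q_{z,t}}(\xi)\,e_{-\xi}(\omega z)\big(1-\zeta^te_{\ell'}(\omega z)\big).$$

Together these give (7.2).

Since $\rho\ge1/2$, every term of $A_\zeta(\ell,\ell)$ has nonnegative real part. Keep the terms with $t=1$ and $z$ equal to zero or a standard basis vector. By (6.2) and the inequality $1-\mathrm{Re}\,a\ge|1-a|^2/2$ for $|a|\le1$,

$$\mathrm{Re}\,A_\zeta(\ell,\ell)\ge cN^{-k}\Big(|1-\zeta|^2+\sum_j|1-\zeta e_\ell(\omega_j)|^2\Big).$$

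This gives the first bound in (7.3).

Finally $A_\zeta(0,0)=\sum_t\bar q_t(1-\zeta^t)$, where $\bar q_t=\sum_z\int\rho q_{z,t}$ satisfies $\sum t\bar q_t\ge1/2$ and $\sum t^2\bar q_t\le C$. Thus $|A_\zeta(0,0)|\ge|1-\zeta|/4$ for $|1-\zeta|\le c$. For other $\zeta$, use the first bound and decrease the constant in $\kappa$. □

Since $\delta_\xi\le\delta_\ell+\delta_{\ell'}$, we also have

$$\min\{\delta_\ell(\zeta),\delta_{\ell'}(\zeta)\}\le2\,\delta_\ell(\zeta)\,\delta_{\ell'}(\zeta)/\delta_\xi.\tag{7.4}$$

The divisor on the right depends only on $\ell'-\ell$, so the decay of $\mu$ absorbs it. The next lemma uses this.

**Lemma 7.2.** *Let $H$ be a matrix with bounded diagonal, indexed by a subset of $\mathbb Z^{d_0}$. Let $a_\ell>0$ be bounded, with $1/a_\ell$ of polynomial growth. Suppose that*

$$|H(\ell,\ell)|\ge\kappa a_\ell^2,\qquad|H(\ell',\ell)|\le2k\,\mu_\xi\,a_\ell a_{\ell'}/\delta_\xi\quad(\xi\ne0).$$

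*Then $H$ is a bijection on rapidly decreasing sequences, and*

$$|H^{-1}(\ell',\ell)|\le\frac{B_{\ell'-\ell}}{\kappa\,a_\ell a_{\ell'}},$$

*where $B$ is an even sequence, independent of $H$ and $a$, with $\|B\|_{\sigma,0}\le2$.*

*Proof.* Put $b_\xi=2k\mu_\xi/(\kappa\delta_\xi)$ for $\xi\neq0$, and extend it by zero. By (2.3), $\|b\|_{\sigma,0}\le CN^kn\epsilon_n\le1/2$. Factor

$$H=\mathrm{diag}(a)\,\mathsf D\,(I+\mathsf E)\,\mathrm{diag}(a),$$

where $\mathsf D$ is diagonal with entries of modulus at least $\kappa$, and $|\mathsf E(\ell',\ell)|\le b_{\ell'-\ell}$. The Neumann series for $(I+\mathsf E)^{-1}$ is dominated entrywise by the sum of convolution powers $B=\sum_{i\ge0}b^{*i}$. All factors and their inverses preserve rapid decrease. □

We now find $\rho$ by a Newton iteration of Kolmogorov type [16].

**Lemma 7.3.** *There is a $1$-admissible $\rho$ with zero defect.*

*Proof.* Let $\rho$ be $\sigma$-admissible with defect $r$. Split $A_1=A'+A''$, where

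$$A''(\ell',\ell)=\hat r(\ell'-\ell)\,\mathbb I(\delta_{\ell'}<\delta_\ell).$$

By (7.2), the off-diagonal entries of $A'$ are at most $\mu_\xi\min(\delta_\ell,\delta_{\ell'})$ in modulus. Row 0 and column 0 of $A'$ vanish. By (7.3) and (7.4), Lemma 7.2 applies to the transpose of $A'$ on the nonzero indices, with $a_\ell=\delta_\ell$. Since $\hat r(0)=0$, there is a smooth $v$ of mean zero with

$$\sum_{\ell'}\hat v(-\ell')A'(\ell',\ell)=-\hat r(-\ell)\quad\text{for all }\ell.$$

For $1\le\sigma'<\sigma$, (2.3) and (7.1) give

$$\|v\|_{\sigma',\tau}\le C\kappa^{-1}\|B\|_{\sigma',2\tau}\|r\|_{\sigma',3\tau}\le C\kappa^{-1}(\sigma-\sigma')^{-10\tau}\|r\|_{\sigma,0}.\tag{7.5}$$

The coefficient at $-\ell$ of the defect of $\rho(1+v)$ is

$$\int(1+v)A_1e_\ell=\hat r(-\ell)+\sum_{\ell'}\hat v(-\ell')A_1(\ell',\ell)=\sum_{\ell'}\hat v(-\ell')A''(\ell',\ell).$$

It is bounded by $(|\hat v|*|\hat r|)(-\ell)$. Taking real parts, $\rho^+=\rho(1+\mathrm{Re}\,v)$ and its defect $r^+$ satisfy

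$$\|\rho^+-\rho\|_{\sigma',\tau}\le2\|v\|_{\sigma',\tau},\qquad\|r^+\|_{\sigma',0}\le\|v\|_{\sigma',\tau}\|r\|_{\sigma,0}.\tag{7.6}$$

Iterate from $\rho_0=1$, with $\sigma_i=1+2^{-i}$. Put $\Theta=2^{10\tau}$ and $\varrho_i=C\kappa^{-1}\Theta^{i+1}\|r_i\|_{\sigma_i,0}$, with $C$ as in (7.5). While $\rho_i$ is $\sigma_i$-admissible, (7.5) and (7.6) give

$$\|\rho_{i+1}-\rho_i\|_{\sigma_{i+1},\tau}\le2\varrho_i,\qquad \varrho_{i+1}\le\Theta\varrho_i^2.$$

By (6.3), $\varrho_0\le CN^ke^{-c\sqrt N}\le\min\{\epsilon_n/4,1/(2\Theta)\}$ for large $n$. By induction $\varrho_i\le2^{-i}\varrho_0$, and every $\rho_i$ is $\sigma_i$-admissible. The limit in $\|\cdot\|_{1,\tau}$ has zero defect. □

## 8. Convergence to the Invariant Distribution

Fix $n$ and the function $\rho$ of Lemma 7.3. Constants may now depend on $n$. No further smallness is needed, so $\tau$ may from here on be any exponent for which (2.3) holds, with $n_0$ unchanged.

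Let $\nu=\int\rho(u)\nu_u\,du$, which has density $\rho\psi_N$ on $\mathcal C$. Let $\pi_n$ be the normalization of $\sum_{t\ge0}\nu R^t$.

**Lemma 8.1.** *The distribution $\pi_n$ is invariant, satisfies $\pi_nW<\infty$, and has a bounded smooth density.*

*Proof.* Integrability follows from (6.1). Since $\rho$ has zero defect, $\sum_t\nu R^tS=\nu$. With $P=R+S$ this gives $\pi_nP=\pi_n$.

The density $\varpi_t$ of $\nu R^t$ is a finite sum of smooth compactly supported functions, and Lemma 6.1 gives

$$\int_{\mathcal C}|\partial^j\varpi_t|\le\int_{[0,1]^{d_0}}\sum_{\mathbf g}|\partial^j(\rho\,\Omega_{\mathbf g})|\,du\le C_je^{-ct}.$$

Hence the Fourier transform of $\sum_t\varpi_t$ on each leaf decays faster than any power, uniformly over leaves. Fourier inversion finishes the proof. □

We next show rapid mixing for smooth observables, using generating functions as in operator renewal theory [17]. Put $[f]_s=\max_{i\le s}\sup_{\mathcal C}|\partial^if|/W$, with the maximum also taken over coordinates.

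**Lemma 8.2.** *Let $f$ be smooth with all $[f]_s$ finite. For each integer $j\ge2$, with $s_j=\lceil2\tau(j+1)\rceil+d_0+1$,*

$$|P^tf(y)-\pi_nf|\le C_j\,W(y)\,[f]_{s_j}\,t^{-(j-1)},\qquad y\in\mathcal C,\ t\ge1.$$

*Proof.* Let $\Pi v=\int v$ be the projection onto constants. Obtain $\tilde A_\zeta$ from $A_\zeta$ by dividing column 0 by $1-\zeta$, so that $A_\zeta=\tilde A_\zeta(I-\zeta\Pi)$. The singularity at $\zeta=1$ is removable. By (6.3), $\tilde A_\zeta$ is holomorphic near the closed unit disc as an operator for each norm $\|\cdot\|_{0,s}$.

We apply Lemma 7.2 to $\tilde A_\zeta$, with $a_0=1$ and $a_\ell=\delta_\ell(\zeta)$ for $\ell\ne0$. The diagonal condition is (7.3). Since $r=0$, the off-diagonal condition for nonzero indices follows from (7.2) and (7.4). For the remaining entries, (7.2) and $\delta_\ell\le\min(a_\ell,2k)$ give

$$|\tilde A_\zeta(\ell,0)|\le\mu_\ell\le\mu_\ell a_\ell/\delta_\ell,\qquad|\tilde A_\zeta(0,\ell)|\le\mu_\ell a_\ell\le2k\mu_\ell a_\ell/\delta_\ell.$$

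Consequently $\|\tilde A_\zeta^{-1}F\|_{0,s}\le C_s\|F\|_{0,s+2\tau}$, uniformly in $|\zeta|\le1$.

By the resolvent identity, for smooth $F$ the function $\tilde A_\zeta^{-1}F$ is continuous on the closed disc and holomorphic inside, with derivative $-\tilde A_\zeta^{-1}(\partial_\zeta\tilde A_\zeta)\tilde A_\zeta^{-1}F$. Each term of its $j$-th derivative contains at most $j+1$ inverses. Hence

$$\|\partial_\zeta^j\tilde A_\zeta^{-1}F\|_\infty\le C_j\|F\|_{0,2\tau(j+1)}.\tag{8.1}$$

Put $F_\zeta(u)=\sum_t\zeta^t\nu_uR^tf$. By Lemma 6.1, the function $u\mapsto\nu_uR^tf$ has derivatives up to order $s_j$ bounded by $C_je^{-ct}[f]_{s_j}$. Its norm $\|\cdot\|_{0,2\tau(j+1)}$ therefore obeys the same bound.

Put $\alpha_\zeta v=\mathbb E_y[\zeta^{T_1}v(u_1)]$, where $T_1$ is the time of the first mark and $u_1$ is the phase at that time. By (6.1), each $\zeta$-derivative of $\alpha_\zeta$ is a functional of norm $O(W(y))$ on bounded functions.

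Decomposing paths at their marks gives, for $|\zeta|<1$,

$$\sum_t\zeta^tP^tf(y)=\sum_t\zeta^tR^tf(y)+\alpha_\zeta(I-Q_\zeta)^{-1}F_\zeta.$$

Let $\Psi(\zeta)$ be this quantity multiplied by $1-\zeta$. Then

$$\Psi(\zeta)=(1-\zeta)\sum_t\zeta^tR^tf(y)+\alpha_\zeta\big((1-\zeta)I+\zeta\Pi\big)\tilde A_\zeta^{-1}(\rho F_\zeta).$$

By (8.1), $|\Psi^{(j)}|\le C_jW(y)[f]_{s_j}$ on the open disc. Cauchy's inequality for Taylor coefficients gives

$$|P^tf(y)-P^{t-1}f(y)|\le C_jW(y)[f]_{s_j}\,t^{-j}$$

for $t\ge j$. For smaller $t$ this follows from $PW\le CW$. So $P^tf(y)$ converges at the stated rate to $\Psi(1^-)=\Pi\tilde A_1^{-1}(\rho F_1)$, which does not depend on $y$. Integration against $\pi_n$ identifies the limit as $\pi_nf$. □

*Proof of Theorem 3.1.* We work in the coordinates $y$.

(a) Existence and smoothness are Lemma 8.1. If $\pi'$ is invariant on $\mathcal C$ and $f\in C_c^\infty$, then $\pi'f=\pi'P^tf\to\pi_nf$ by bounded convergence. Thus $\pi'=\pi_n$.

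(b) Let $f$ be as in Lemma 8.2, and $\bar f=f-\pi_nf$. Lemma 5.1 gives $\sup_s\mathbb EV^2(y_s)<\infty$. Lemma 8.2 with $j=3$ then gives $|\mathbb E\bar f(y_s)\bar f(y_{s+t})|\le C(1+t)^{-2}$. Hence

$$\mathbb E\Big(\sum_{s\le t}\bar f(y_s)\Big)^2\le Ct.\tag{8.2}$$

By Borel–Cantelli, the averages converge almost surely along $t=i^2$. The sum of $|\bar f(y_s)|$ between consecutive squares has second moment $O(i^2)$, so it is $o(i^2)$ almost surely. Now take $f$ to be a coordinate of $\theta$.

(c) The law of $y_t$ has finite support and $\pi_n$ has no atoms, so the two are singular.

For the upper bound, let $f$ be 1-Lipschitz with $f(y_0)=0$. Mollifying along leaves at scale $h\le1$ gives $f_h$ with $|f-f_h|\le Ch$ and $[f_h]_s\le C_sh^{-s}$. By Kantorovich duality and Lemma 8.2,

$$\mathcal W_1\le C_j\big(h+t^{-(j-1)}h^{-s_j}\big).$$

Take $h=t^{-(j-1)/(s_j+1)}$. The exponent tends to $1/(2\tau)$ as $j\to\infty$, and $\tau$ may be arbitrarily close to $\tau^*$.

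For the lower bound, let $Z_t$ be the sum of the $z$-components of the first $t$ steps, and let $f(y)=\sum_gzP(y;g)$. All $[f]_s$ are finite by Lemma 4.1. The process $Z_t-\sum_{s<t}f(y_s)$ is a martingale with bounded increments, so (8.2) gives

$$\mathbb E\|Z_t-t\,\pi_nf\|^2\le Ct.$$

With probability at least $1/2$, therefore, $\|Z_t-t\pi_nf\|\le C\sqrt t$ and $\|y_t\|\le C$. Since $y_t\in y_0+\omega Z_t+\mathbb Z^d$, on this event $y_t$ lies in a deterministic set $\mathcal A_t$ of at most $Ct^{k/2}$ points.

The density of $\pi_n$ is bounded. For $h=ct^{-k/(2d_0)}$ with $c$ small, the $h$-neighborhood of $\mathcal A_t$ thus has $\pi_n$-mass at most $1/4$. The test function $(h-\mathrm{dist}(\cdot,\mathcal A_t))_+$ gives $\mathcal W_1\ge h/4$. □

## 9. Singular Invariant Distributions

We prove Theorem 3.3 by approximation from lattice statistics, a method going back to Anosov and Katok [18]. For a lattice statistic the phase is conserved. We show that a suitable small change of $\phi$ traps the phase near finitely many points.

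There are countably many samples, so by Baire's theorem we may fix a prime $n$ and counts $n_x\ge1$. After relabelling, $\mathcal X=\{1,\dots,J\}$ with $J\ge4$, and it suffices to work in the open set

$$\mathcal O=\{\phi(1)<\dots<\phi(J)\}.$$

The steps of the chain are bounded. Their mean has a negative limit as $\theta\to+\infty$ and a positive limit as $\theta\to-\infty$. Thus $e^{c|\theta|}$, for small $c$, satisfies a geometric drift condition locally uniformly in $\phi$. The kernel is weakly continuous in $(\phi,\theta)$, so invariant distributions exist and have the following property.

(∗) If $\phi_i\to\phi$ in $\mathcal O$, any sequence of invariant distributions for $\phi_i$ has a subsequence converging weakly to an invariant distribution for $\phi$.

Call integers $0=a_1<\dots<a_J$ *good* if $A=\sum_xn_xa_x$ is coprime to $Q=na_J$. The statistics $\phi=\text{const}+sa$, with $s>0$ and $a$ good, are dense in $\mathcal O$. Indeed, take $a_J>n$ to be a large prime, round the other entries, and add 0, 1 or 2 to $a_2$. Each of the primes $n$ and $a_J$ divides at most one of the three resulting values of $A$.

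For such $\phi$, put $y=n\theta/(\eta s)$ and $\beta=\eta s^2/n$. Then $y$ moves by the integer $A-\sum_ia_{Y_i}$, where the $Y_i$ are i.i.d. with weights $c(x)e^{\beta ya_x}$. The possible steps include all $a_x-a_{x'}$, and $\gcd(a)=1$. So the chain is irreducible and aperiodic on each $u+\mathbb Z$, with a unique invariant distribution $\pi_{u,\beta}$. Define

$$b(u,\beta)=\hat p-\int p_\theta\,d\pi_{u,\beta}\in\mathbb R^J,$$

$$\mathcal M(u,\beta)=b_2(u,\beta)\,b_3(\tfrac12,\beta)-b_3(u,\beta)\,b_2(\tfrac12,\beta).$$

**Lemma 9.1.** *The function $\mathcal M$ is real analytic on $\mathbb R\times(0,\infty)$ and is not identically zero.*

*Proof.* Write $y=u+w$ with $w\in\mathbb Z$. The sampling probabilities extend holomorphically near any real $(u,\beta)$. They are bounded uniformly in $w$, because for large $|w|$ one term dominates the normalizing sum. The transition operator is thus holomorphic for the norm $\sup_w|f(w)|e^{-c|w|}$.

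For an irreducible aperiodic chain with geometric drift towards a finite set, the powers of the transition operator converge geometrically in this operator norm [19, Theorem 16.0.1]. So 1 is a simple isolated eigenvalue. The spectral projection of such an eigenvalue is holomorphic in the parameters [20, Chapter VII]. This proves analyticity.

Now let $\beta\to\infty$. On $\frac12+\mathbb Z$ the probabilities of the interior states 2 and 3 tend to zero uniformly. Hence $b_x(\frac12,\beta)\to\hat p(x)$ for $x=2,3$.

Next take $u=v/\beta$ with $v$ fixed. At $w=0$ the sampling law is $p^{(v)}(x)\propto c(x)e^{va_x}$. Elsewhere it concentrates uniformly on an extreme state. The limiting chain steps by $A$ from $w<0$ and by $A-Q$ from $w>0$. It enters $[A-Q,A]$ and stays there. Each step from $w\ne0$ adds $A$ modulo $Q$, and 0 is the only multiple of $Q$ in this interval. As $a$ is good, the limiting chain reaches 0 from every state.

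The drift condition in $y$ is uniform for $\beta\ge1$. Along a subsequence, $\pi_{v/\beta,\beta}$ therefore converges to an invariant distribution of the limiting chain, which has some mass $\pi_0>0$ at 0. Along this subsequence,

$$\mathcal M(v/\beta,\beta)\to\pi_0\big[p^{(v)}(3)\,\hat p(2)-p^{(v)}(2)\,\hat p(3)\big].$$

This is nonzero for all but one $v$. □

For each good $a$, Lemma 9.1 gives $\mathcal M(\cdot,\beta)\not\equiv0$ for all $s$ outside a discrete set. The corresponding statistics form a dense subset $\mathcal D$ of $\mathcal O$.

**Lemma 9.2.** *For $\phi\in\mathcal D$ there are $\varphi\in\mathbb R^J$ and a countable set $\mathcal S\subset\mathbb R$ such that every weak limit, as $\varepsilon\downarrow0$, of invariant distributions $\pi^\varepsilon$ for $\phi+\varepsilon\varphi$ is carried by $\mathcal S$.*

*Proof.* Suppress $\beta$. Let $\varphi(2)=b_3(\frac12)$, $\varphi(3)=-b_2(\frac12)$, and $\varphi=0$ elsewhere, so that $\varphi\cdot b(u)=\mathcal M(u)$. By (∗), a weak limit is invariant for $\phi$. It therefore has the form $\int\pi_u\,\mathsf m(du)$ for a probability measure $\mathsf m$ on $\mathbb T$.

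For the perturbed statistic, a step of $y$ is an integer plus $(\varepsilon/s)\sum_i[\varphi(x_i)-\varphi(Y_i)]$. If $F$ is smooth and 1-periodic, invariance gives

$$0=\frac{\varepsilon n}s\int F'(y)\,\varphi\cdot(\hat p-p^\varepsilon_\theta)\,d\pi^\varepsilon+O(\varepsilon^2),$$

where $p_\theta^\varepsilon$ is the perturbed model. Dividing by $\varepsilon$ and passing to the limit gives $\int F'\mathcal M\,d\mathsf m=0$. So the signed measure $\mathcal M\,d\mathsf m$ is a constant multiple of Lebesgue measure.

Since $\mathcal M(\frac12)=0$, the function $1/|\mathcal M|$ is not integrable. As $\mathsf m$ is finite, the constant must be zero. Hence $\mathsf m$ is carried by the finitely many zeros of $\mathcal M$ on $\mathbb T$. Take $\mathcal S$ to be the set of parameters with these phases. □

*Proof of Theorem 3.3.* Let $\mathcal O_j$ consist of those $\phi\in\mathcal O$ for which there is a countable union $U$ of open intervals $I$, with $\sum|I|^{1/j}<2^{-j}$, such that every invariant distribution gives $U$ mass greater than $1-2^{-j}$.

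By (∗) and the portmanteau theorem, $\mathcal O_j$ is open. For $\phi\in\mathcal D$, cover the set $\mathcal S$ of Lemma 9.2 by such a $U$. Then $\phi+\varepsilon\varphi\in\mathcal O_j$ for all small $\varepsilon>0$, so $\mathcal O_j$ is dense.

For $\phi\in\bigcap_j\mathcal O_j$, with corresponding sets $U_j$, Borel–Cantelli shows that every invariant distribution is carried by $\limsup_jU_j$. This set has Hausdorff dimension zero. Finally, intersect with the dense $G_\delta$ set on which $(\phi(3)-\phi(1))/(\phi(2)-\phi(1))$ is irrational. □

## 10. Examples

### 10.1. Gibbs Samplers

Let $\mathcal X$ be a product of finite sets, and let $K_\theta$ consist of $m\ge1$ random-scan updates or systematic sweeps. Exact sampling is the case of one site. Assumption (B1) is immediate.

A small complex shift $v$ multiplies each weight $c(x)e^{\theta\cdot\phi(x)}$ by $1+O(\|v\|)$, uniformly in $\theta$. This property passes to positive sums, products and ratios, which proves (B2).

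For (B3), let $\|\theta\|\to\infty$ with $\theta/\|\theta\|\to e$. With probability tending to 1, each update maximizes $e\cdot\phi$ over the updated site. Let $i$ be the first site on which the nonconstant function $e\cdot\phi$ depends, and start from a state that is not optimal at $i$. Under either scan, $e\cdot\phi$ increases by a fixed amount with probability bounded below. This proves (B3).

### 10.2. Diophantine Statistics

*Proof of Corollary 3.1.* Label the states $0,\dots,d+k$, with $k=|\mathcal X|-1-d$. Let $G$ have columns $\phi(i)-\phi(0)$ for $1\le i\le d$, and put $\omega_j=G^{-1}(\phi(d+j)-\phi(0))$. For almost every $\phi$, (2.2) holds and $\delta_\ell>0$ for all nonzero $\ell\in\mathbb Z^d$. Kronecker's theorem then gives $d_0=d$.

For fixed $G$, the set of $\omega$ modulo 1 with $\delta_\ell<\|\ell\|^{-\tau}$ has measure $O(\|\ell\|^{-k\tau})$. This is summable when $\tau>d/k$. By Borel–Cantelli, $\tau^*=d/k$ almost everywhere, and Theorem 3.1(c) gives the claim. □

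*Spin glasses.* Let $\phi(x)=\sum_{\{i,j\}\in\mathcal E}J_{ij}x_ix_j$ on $\{\pm1\}^p$, with $|\mathcal E|\ge2$ known couplings and unknown inverse temperature $\theta$. The differences of the vectors $(x_ix_j)$ generate a full-rank lattice in $\mathbb Z^{\mathcal E}$. So $\Gamma$ is generated by $|\mathcal E|$ numbers that form an invertible linear image of the couplings. The preceding argument shows that, for almost all couplings, the rate is $t^{-(|\mathcal E|-1)/2+o(1)}$.

*Algebraic statistics.* Suppose that $k\ge1$ and that the entries of $\phi$ lie in a number field of degree $\mathsf d$. For $\ell\ne0$, some $\ell\cdot\omega_j$ is not an integer. Its difference from the nearest integer has bounded denominator and conjugates of size $O(\|\ell\|)$. Taking the field norm gives (2.3) with $\tau=\mathsf d-1$. For instance, a statistic with values $0,1,\sqrt2$ gives a unique smooth invariant distribution and the rate $t^{-1/2+o(1)}$.

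## Appendix A: Proof of Lemma 4.2

Let $\Phi(x)\in\mathbb Z^{d+k}$ be the coordinates, under (2.2), of $\phi(x)-\phi(x_0)$ for a fixed state $x_0$. The step is $\sum_i[\Phi(x_i)-\Phi(Y_i)]$. For $\|y\|\le AN$, its mean is

$$\bar g=n(\hat p-p_\theta)(I-K_\theta)\Phi=O(\sqrt n).$$

Let $f_x$ be the characteristic function of $\Phi(Y)$ for $Y\sim K_\theta(x,\cdot)$. Since $K_\theta(x,x)\ge c$,

$$1-|f_x(v)|^2\ge c\sum_{x':\,K_\theta(x,x')>0}\big[1-\cos\big(v\cdot(\Phi(x')-\Phi(x))\big)\big].$$

By irreducibility, these differences generate $\mathbb Z^{d+k}$ as $x$ varies. So the sum over $x$ of the right side is at least $c\|v\|^2$ on $[-\pi,\pi]^{d+k}$. As $\hat p\ge c$, the characteristic function of the step is bounded there by $e^{-cn\|v\|^2}$.

Suppose the lemma fails. Then along some sequence with $n\to\infty$ we have $n^{(d+k)/2}P(y;g)\to0$, while $(g-\bar g)/\sqrt n$ converges to a point $g_\infty$. By Fourier inversion and dominated convergence, $n^{(d+k)/2}P(y;g)$ tends to the value at $g_\infty$ of the centered normal density with covariance

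$$\sum_xp_{\theta^*}(x)\,\mathrm{Cov}_{K_{\theta^*}(x,\cdot)}\Phi.$$

This matrix is positive definite by the bound above. The limit is therefore positive, a contradiction. □
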